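# The Guessing Exponent with Compressed Side Information Has No Cardinality Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponent of guessing to within a distortion, given a rate-limited description of a correlated sequence, has a single-letter formula with one auxiliary variable. It is shown that, contrary to what has been stated, this variable admits no cardinality bound. For every positive moment there is a source with Hamming distortion and binary side information for which, over an interval of rates, restricting the auxiliary to $k$ letters costs an amount of exact order $k^{-3}$. For a ternary source with a list distortion and moments of order at most one, the optimal auxiliary law is found explicitly at the least rate where the exponent vanishes. Just below that rate it has infinitely many atoms, which accumulate at the edge of a density. For every finite source and every distortion level above the minimum, $k$ letters cost $O(k^{-2})$.

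**Index Terms.** Cardinality Bounds, Guessing, Side Information.

## I. Introduction

In remote lossy source coding [2], [3], the noise in the encoder's observation can be absorbed into the distortion measure, and a test channel with a small output alphabet is optimal. We ask what the optimal test channels look like in the guessing version of that problem, whose exponent was found by Graczyk, Lapidoth, Merhav, and Pfister [1]. It turns out that they may need a continuum of outputs, even when the observation is binary.

The guessing problem goes back to Massey [4] and Arıkan [5], who studied the moments of the number of guesses needed to identify a chance variable. Arıkan and Merhav [6] required only that a guess be within distortion $D$ of the source sequence $X^n$. Graczyk and Lapidoth [7] added a rate-limited helper who sees $X^n$. In [1] the helper sees only a correlated sequence $Y^n$, and the exponent is an optimization over test channels from $Y$ to an auxiliary variable $U$.

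Remark 1 of [1] states that $|\mathcal Y|+1$ letters suffice for $U$. Its proof, in Appendix B there, writes the conditional rate-distortion (R-D) function as an average of R-D functions that are all evaluated at $D$. The guesser, however, may allocate different distortions to different values of $U$. The best allocation is governed by a common slope, which depends on how atypical $X^n$ is, and this the helper does not know. The helper thus faces one linear constraint for every slope. We show that a whole interval of these constraints can be active. Our results are the following.

1. For every moment $\rho>0$ there is a source with Hamming distortion and binary $Y$ for which, over an interval of rates, no countable alphabet is optimal and $k$ letters cost $\Theta(k^{-3})$ (Theorem 1). For the expected number of guesses, four source letters suffice. Hamming distortion is the one used in the password application of [1].

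2. For a ternary source with a list distortion, and under a condition that always holds when $\rho\le1$, we determine the least rate $R^*$ at which the exponent vanishes. We describe the optimal test channels at and just below $R^*$ (Theorem 2). The same structure appears in the posteriors of every asymptotically optimal helper (Corollary 1).

3. For every finite source and every $D$ above the minimal distortion, $k$ letters cost $O(k^{-2})$, with an explicit constant (Theorem 3).

These results refute the cardinality bound of [1]. They do not contradict its coding theorem.

Auxiliary alphabets have been studied in several related problems. For the conditional entropy bound of Witsenhausen and Wyner [8], one letter more than the helper's alphabet suffices, and Benger, Asoodeh, and Chen [9] showed that this letter can be necessary. Hirche and Winter [10] gave approximate cardinality bounds for the same problem. Salek and Smith [11] recently gave a formula for the broadcast capacity region whose auxiliaries can encode entire block codes, and proved that their alphabets must grow without bound for the Blackwell channel. That growth is a feature of their formula, since Marton's region is tight for this channel. The nonconcavity of the R-D function in the source law, which underlies our examples, was studied by Ahlswede [12]. The accumulation of atoms in Theorem 2 is analogous to the chattering found in optimal control by Fuller [13] and, for third-order state constraints, by Robbins [14].

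## II. Problem Statement and Notation

Logarithms are natural and rates are in nats. The pairs $(X_i,Y_i)$ are independent and identically distributed (IID) according to a probability mass function (PMF) $P_{XY}$ on a finite set $\mathcal X\times\mathcal Y$. A helper maps $Y^n$ to a message $M$ that takes at most $e^{nR}$ values. Knowing $M$, a guesser lists elements of $\hat{\mathcal X}^n$ until one satisfies

$$\frac1n\sum_{i=1}^n d(X_i,\hat X_i)\le D. \tag{1}$$

Here $\hat{\mathcal X}$ is finite, $0\le d\le d_{\max}$, and $D\ge D_{\min}\triangleq\max_x\min_{\hat x}d(x,\hat x)$ is positive. Let $G_n$ be the number of guesses. By [1, Theorem 1], the least exponential growth rate of $\mathrm E[G_n^\rho]$ is

$$\Lambda(R)=\sup_{Q_Y}\ \inf_{Q_{U|Y}:\,\mathrm I(Y;U)\le R}\ \sup_{Q_{X|YU}}\Big(\rho\,\mathrm R_{d,D}(Q_{X|U})-\mathrm D(Q_{XYU}\|P_{XY}Q_{U|Y})\Big). \tag{2}$$

The infimum is also over the finite alphabet $\mathcal U$, and $\mathrm R_{d,D}(Q_{X|U})$ is the minimum of $\mathrm I(X;\hat X|U)$ subject to $\mathrm E[d(X,\hat X)]\le D$. We write $\Lambda_k(R)$ for (2) under the restriction $|\mathcal U|\le k$.

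We first remove the inner supremum. For $s\ge0$ and PMFs $r$ on $\hat{\mathcal X}$ and $q$ on $\mathcal Y$, define

$$v_{s,r}(x)\triangleq\sum_{\hat x}r(\hat x)e^{-sd(x,\hat x)},\qquad \ell_{s,r}(y)\triangleq\ln\sum_xP_{X|Y}(x|y)\,v_{s,r}(x)^{-\rho}, \tag{3}$$

$$\Psi_s(q)\triangleq\min_r\sum_yq(y)\,\ell_{s,r}(y),\qquad g(s)\triangleq\mathrm E\big[\Psi_s\big(Q_{Y|U}(\cdot|U)\big)\big]-\rho sD. \tag{4}$$

**Lemma 1.** *The inner supremum in (2) equals $\sup_{s\ge0}g(s)-\mathrm D(Q_Y\|P_Y)$.*

The proof is in Section III. This expression makes sense for any output alphabet. We call a test channel *optimal for $Q_Y$* if it minimizes $\sup_s g(s)$ among all test channels, with arbitrary output alphabets, that satisfy $\mathrm I(Y;U)\le R$.

Our first example is the *rare-letter source*. Fix $\rho>0$ and an integer $m>1/\rho$, and let $\gamma\triangleq\rho/(1+\rho)$. The alphabet $\mathcal X=\hat{\mathcal X}$ has two common letters and $m$ rare letters, $d$ is the Hamming distortion, and $\mathcal Y=\{0,1\}$. Set

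$$P_Y(1)=\frac{(\gamma/2)^{1+\rho}}{m\rho},\qquad \eta=\frac m2\,(4D)^{1+\rho}. \tag{5}$$

Given $Y=y$, the letter $X$ is rare with probability $\eta y$ and is uniform within its class. For $\rho=1$ and $m=2$, this gives $P_Y(1)=1/32$ and $\eta=16D^2$.

**Theorem 1.** *For every $\rho>0$ and integer $m>1/\rho$ there are $D_0>0$ and a nonempty open interval of rates with the following property. For every $D\in(0,D_0)$ and every $R$ in the interval, the rare-letter source satisfies*

$$c_1k^{-3}\le\Lambda_k(R)-\Lambda(R)\le c_2k^{-3},\qquad k=1,2,\ldots, \tag{6}$$

*where $c_1,c_2>0$ do not depend on $k$. Moreover, the outer supremum in (2) can be restricted to PMFs $Q_Y$ for which, under every optimal test channel, the law of $Q_{Y|U}(0|U)$ has a positive density on some interval.*

Our second example, the *ternary source*, can be solved more explicitly. All three alphabets are $\{1,2,3\}$, the pair $(X,Y)$ is uniform over the six pairs of distinct letters, and $d(x,\hat x)=\mathbb I(x=\hat x)$. Thus the guesser names a list of two letters for each position, by striking out the third, and pays when the list misses. The helper observes a correct list.

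The *level* of a PMF $q$ on $\{1,2,3\}$ is the unique $t\in[0,2/3]$ for which

$$q^{(t)}\triangleq\Big(\tfrac13+t,\ \tfrac13-\tfrac t2,\ \tfrac13-\tfrac t2\Big)$$

has the same entropy as $q$. Define the following functions of $\tau\ge0$:

$$\delta=\frac1{1+2e^{\tau}},\quad \alpha=\frac1{1+e^{-\rho\tau}},\quad \omega=1-\delta+\rho(1-\alpha),\quad \theta=\frac23-\frac\delta\alpha. \tag{7}$$

For $0<D<1/3$, let $\tau^*$ solve $\delta(\tau^*)=D$, and assume that

$$\rho\tanh\frac{\rho\tau}2<\tanh\frac{\tau+\ln2}2,\qquad 0\le\tau\le\tau^*. \tag{8}$$

This holds for every such $D$ if $\rho\le1$, and for every $\rho$ if $D$ is close enough to $1/3$. Let

$$R^*\triangleq\int_0^{\tau^*}\frac{\omega\,(\delta-D)}{\alpha-\delta}\,d\tau, \tag{9}$$

and let $\mu^*$ be the probability measure that satisfies

$$\mu^*\big([0,\theta(\tau)]\big)=\frac{\rho D(1-\alpha)}{\delta\,\omega},\qquad 0\le\tau<\tau^*, \tag{10}$$

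and has its remaining mass at $\theta(\tau^*)$. As we shall see, $\mu^*$ has atoms at $0$ and $\theta(\tau^*)$ and a positive density between them. For $\rho=1$ and $D=1/6$, the atoms are at $0$ and $13/30$, with masses $3/14$ and $35/47$.

**Theorem 2.** *Consider the ternary source with $0<D<1/3$, and assume (8). The outer supremum in (2) is attained at $P_Y$. Let $\mu$ be the law of the level of $Q_{Y|U}(\cdot|U)$ under any test channel that is optimal for $P_Y$.*

1. *$\Lambda(R)=0$ if and only if $R\ge R^*$. At $R=R^*$ we have $\mu=\mu^*$.*

2. *If $R<R^*$ is close enough to $R^*$, then there is a $t_0=\Theta\big((R^*-R)^{1/3}\big)$ such that $\mu$ agrees with $\mu^*$ on $[t_0,2/3]$. On $[0,t_0)$ it consists of infinitely many atoms whose only accumulation point is $t_0$. As $R\uparrow R^*$,*
$$\Lambda(R)=\frac{\rho}{4+3\rho}\,(R^*-R)+\Theta\big((R^*-R)^{4/3}\big). \tag{11}$$

3. *The bounds (6) hold at $R^*$ and at the rates of Part 2.*

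**Corollary 1.** *In the setting of Theorem 2, let $R$ be as in Part 3, and consider helpers and guessers that attain $\Lambda(R)$. Let $\mu_n$ be the law of the level of $P_{Y_i|M,Y^{i-1}}$, with $i$ uniform over $\{1,\ldots,n\}$. If $R=R^*$, then $\mu_n\to\mu^*$ weakly. If $R<R^*$, then every weak limit point of $\{\mu_n\}$ has the structure of Part 2.*

The following approximate bound can be used in place of a cardinality bound.

**Theorem 3.** *For any finite source with $D>D_{\min}$, let $L\triangleq\rho\,d_{\max}\ln|\hat{\mathcal X}|/(D-D_{\min})$. Then, for all $R\ge0$ and all positive integers $N$,*

$$0\le\Lambda_{|\mathcal Y|+1+2N}(R)-\Lambda(R)\le\frac{L+L^2/4}{N^2}. \tag{12}$$

*The same bound holds for every fixed $Q_Y$.*

**Remark 1.** The noise in the helper's observation is essential. If $X$ is a function of $Y$ and $D>D_{\min}$, then $|\mathcal Y|+4$ letters suffice (Section IV).

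**Remark 2.** We do not know whether $N^{-2}$ in (12) can be improved to $N^{-3}$ for every source.

## III. Reduction to a Scalar Problem

*Proof of Lemma 1.* Lagrange duality and the parametric form of the R-D function [15] give

$$\mathrm R_{d,D}(Q_{X|U})=\sup_{s\ge0}\Big(\sum_uQ_U(u)\min_r\sum_xQ_{X|U}(x|u)\ln\frac1{v_{s,r}(x)}-sD\Big).$$

Expand the relative entropy in (2) by the chain rule, and interchange the suprema over $s$ and $Q_{X|YU}$. For each $u$, with $q=Q_{Y|U=u}$, it remains to evaluate

$$\max_{Q_{X|Y}}\min_r\sum_yq(y)\Big(\rho\sum_xQ_{X|Y}(x|y)\ln\frac1{v_{s,r}(x)}-\mathrm D(Q_{X|Y=y}\|P_{X|Y=y})\Big). \tag{13}$$

We may restrict to $Q_{X|Y}\ll P_{X|Y}$. The objective is then continuous, concave in $Q_{X|Y}$, and convex in $r$, so the maximum and the minimum commute. By the Gibbs variational formula, the maximum of the bracket is $\ell_{s,r}(y)$. Hence (13) equals $\Psi_s(q)$. ∎

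### A. The scalar problem

Both examples lead to the following problem. We are given $0<b<\hat t$, smooth functions $\beta>0$ and $\phi$ on $[0,b]$, and a continuous convex function $J$ on $[0,\hat t]$ that is smooth in the interior. The family $\mathcal M$ consists either of all probability measures on $[0,\hat t]$ or of those with a prescribed mean $\bar t$. Define

$$C_\mu(t)\triangleq\int(t'-t)^+\mu(dt'),\qquad V_\mu(t)\triangleq\int_0^t(\phi-C_\mu)\,\beta\,dt',\qquad J(\mu)\triangleq\int J\,d\mu,$$

$$\epsilon\triangleq\min\Big\{\max_{[0,b]}V_\mu:\ \mu\in\mathcal M,\ J(\mu)\le R\Big\}. \tag{14}$$

The minimum exists by weak compactness. Let $\epsilon_k$ be the corresponding infimum over measures with at most $k$ support points. We shall use the function $w\triangleq J''/\beta$ and the representation

$$\int_0^tC_\mu\,\beta\,dt'=\int\kappa(t,t')\,\mu(dt'),\qquad \kappa(t,t')\triangleq\int_0^{\min(t,t')}(t'-z)\,\beta(z)\,dz. \tag{15}$$

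The two reductions share one computation. Let

$$\delta(\tau)=\frac{me^{-\tau}}{2+me^{-\tau}},\qquad \alpha(\tau)=\frac{\eta e^{\rho\tau}}{1-\eta+\eta e^{\rho\tau}},\qquad\theta=\hat t-\frac\delta\alpha,$$

which agrees with (7) when $m=1$, $\eta=1/2$, and $\hat t=2/3$. Since $\delta'=-\delta(1-\delta)$ and $\alpha'=\rho\alpha(1-\alpha)$, we have $\theta'=\omega\delta/\alpha>0$. For $p\ge0$ define

$$\psi_\sigma(p)\triangleq\min_{0\le\tau\le\sigma}\Big(\rho\ln\frac{2+me^{-\tau}}{2+me^{-\sigma}}+p\ln(1-\eta+\eta e^{\rho\tau})\Big).$$

The bracket equals $\rho\int_0^\sigma\delta+\rho\int_0^\tau(p\alpha-\delta)$, and $p\alpha-\delta$ is increasing. Therefore $\psi_\sigma(p)=\rho\int_0^\sigma\big(\delta-(\delta-p\alpha)^+\big)d\tau$, and

$$\int\psi_\sigma(\hat t-t)\,\mu(dt)=\rho\int_0^\sigma\big(\delta-\alpha\,C_\mu(\theta)\big)\,d\tau. \tag{16}$$

### B. The ternary source

Take $m=1$, $\eta=1/2$, $\hat t=2/3$, and $b=\theta(\tau^*)$, with no constraint on the mean. Set

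$$J(t)=\ln3-\mathrm H(q^{(t)}),\qquad \phi(\theta)=\frac{\delta-D}\alpha,\qquad\beta(\theta)=\frac{\rho\alpha}{\theta'}.$$

The next lemma is proved in Appendix A.

**Lemma 2.** *If $q$ has level $t$, then $\Psi_s(q)\ge\psi_s(2/3-t)$ for every $s\ge0$, with equality when $q$ is a permutation of $q^{(t)}$.*

Let $Q_Y=P_Y$, and let $\mu$ be the law of the level of the posterior. Then $\mathrm I(Y;U)=J(\mu)$. Lemma 2 and (16) give

$$g(s)\ge\rho\int_0^s\big(\delta-D-\alpha C_\mu(\theta)\big)d\tau. \tag{17}$$

The right-hand side equals $V_\mu(\theta(s))$ for $s\le\tau^*$ and decreases thereafter.

Conversely, given $\mu$, let $U=(t,Z)$, where $t\sim\mu$ is independent of $Y$. The variable $Z$ equals $Y$ with probability $1/3+t$ and is otherwise uniform over the other two letters. For $Q_Y=P_Y$ this channel gives equality in (17). For this fixed channel, both $\mathrm I(Y;U)$ and $g(s)$ are concave and symmetric in $Q_Y$, the latter being an average of minima of linear functions. Both are therefore largest at $P_Y$. It follows that

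$$\epsilon\le\Lambda(R)\le\Lambda_{3k}(R)\le\epsilon_k\le\Lambda_k(R), \tag{18}$$

and that the level law of every optimal test channel solves (14).

### C. The rare-letter source

Take $\hat t=1$, let $t$ be the posterior probability of $Y=0$, and let $\mu$ be its law. The mean is $\bar t=Q_Y(0)$, and $J(t)=\mathrm H_b(\bar t)-\mathrm H_b(t)$, where $\mathrm H_b$ is the binary entropy function.

By convexity and symmetry, we may take $r$ in (4) to be constant on each of the two classes of letters. The entries of $v_{s,r}$ sum to $1+(m+1)e^{-s}$. Write the ratio of a common entry to a rare entry as $e^\tau$. Then $\tau$ ranges over an interval that contains $0$ and whose right endpoint $\sigma$ is given by $e^s=2e^\sigma-1$. For small $D$ we have $\alpha\le\delta$ on $\tau\le0$, so negative values of $\tau$ can be discarded. Since $1+(m+1)e^{-s}=(2+me^{-\sigma})/(2-e^{-\sigma})$, we obtain

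$$\Psi_s=\rho\ln(2-e^{-\sigma})+\psi_\sigma(1-t).$$

By (16),

$$g=\rho\int_0^\sigma\big(\delta-\Delta-\alpha C_\mu(\theta)\big)\,d\tau,\qquad\Delta(\tau)\triangleq\frac{2D-e^{-\tau}}{2-e^{-\tau}}. \tag{19}$$

Put $\zeta=4D$ and $e^{-\tau}=\zeta\xi$, and define $\phi(\theta)=(\delta-\Delta)/\alpha$ and $\beta(\theta)=\rho\alpha/(\zeta\theta')$. By (5), as $D\downarrow0$,

$$\frac\delta\zeta\to\frac{m\xi}2,\qquad\frac\alpha\zeta\to\frac{m\xi^{-\rho}}2,\qquad\frac\Delta\zeta\to\frac{1-2\xi}4,\qquad\theta\to1-\xi^{1+\rho},$$

with all derivatives, uniformly on compact sets of $\xi>0$. Hence $\phi$ and $\beta$ converge with all derivatives, uniformly on compact subsets of $[0,1)$, to

$$\phi_0(t)=\frac{(m+1)(1-t)-\frac12(1-t)^\gamma}m,\qquad\beta_0(t)=\frac{\gamma m}2(1-t)^{-1-\gamma}. \tag{20}$$

Fix $b\in(0,1)$ with $\phi_0(b)<0$, and let $D$ be small. Since $\delta-\Delta$ is decreasing, $g$ decreases once $\theta\ge b$. While $\theta\le0$, we have $\xi>1/2$, so $\Delta<0$ and the integrand in (19) equals $\alpha Q_Y(1)-\Delta>0$. The integral of $\alpha$ over this initial range is $O(\zeta)$. The expression in Lemma 1 is therefore

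$$a_D+a_D'\,Q_Y(1)+\zeta\max_{[0,b]}V_\mu-\mathrm D(Q_Y\|P_Y), \tag{21}$$

where $a_D$ and $a'_D=O(\zeta)$ depend on neither $Q_Y$ nor $\mu$.

## IV. Achievability

In this section we construct good test channels with few letters.

*Proof of Theorem 3.* The case $L=0$ is trivial. Fix $Q_Y$ and a test channel with finite output. We have $g(0)=0$, and the uniform choice of $r$ shows that $g(s)\le0$ for $s\ge s_{\max}\triangleq\ln|\hat{\mathcal X}|/(D-D_{\min})$. Only $s\in[0,s_{\max}]$ thus matters, whatever the test channel.

The function $-\ln v_{s,r}(x)$ is concave in $s$, with derivative in $[0,d_{\max}]$. Consequently

$$0\le\partial_s\ell_{s,r}\le\rho d_{\max},\qquad\partial_s^2\ell_{s,r}\le B\triangleq(\rho d_{\max})^2/4.$$

So $F(s)\triangleq g(s)-Bs^2/2$ is concave, and its right derivative $F'$ falls by at most $A\triangleq\rho d_{\max}+Bs_{\max}$ on $[0,s_{\max}]$. We approximate $F$ by tangents, in the manner of [16].

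The function $\chi(s)\triangleq s/s_{\max}+(F'(0)-F'(s))/A$ is increasing and right-continuous, with values in $[0,2]$. For $0\le j<N$, let $s_j$ be the least $s$ with $\chi(s)\ge2j/N$, if there is one. For every $s$ there is then an $s_j\le s$ with $\chi(s)-\chi(s_j)\le2/N$.

Now change the weights $Q_U$ while keeping the posteriors. We preserve $Q_Y$, $\mathrm H(Y|U)$, and all the values $F(s_j)$ and $F'(s_j)$. These are at most $|\mathcal Y|+1+2N$ linear equations, so they have a nonnegative solution with at most that many positive weights. The resulting function $\tilde F$ satisfies

$$\tilde F(s)\overset{(a)}\le F(s_j)+F'(s_j)(s-s_j)\overset{(b)}\le F(s)+\big(F'(s_j)-F'(s)\big)(s-s_j)\overset{(c)}\le F(s)+\frac{As_{\max}}{N^2},$$

where (a) holds because $\tilde F$ is concave; (b) holds because $F$ is concave; and (c) follows from $\chi(s)-\chi(s_j)\le2/N$ and the inequality of arithmetic and geometric means. Finally, $As_{\max}=L+L^2/4$. ∎

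*Proof of Remark 1.* If $X$ is a function of $Y$, then $\ell_{s,r}$ is concave in $s$, and so is $g$. It suffices to preserve $Q_Y$, $\mathrm H(Y|U)$, and the value and one-sided derivatives of $g$ at a maximizer. ∎

For the scalar problem we can do better.

**Lemma 3.** *For every positive integer $N$, $\ \epsilon_{10N}\le\epsilon+b^2\max\beta/(2N^3)$.*

*Proof.* Let $\mu$ solve (14). Cut $[0,\hat t]$ at the points $jb/N$, $0\le j\le N$, and at those $j/N$-quantiles of $\mu$, $0<j<N$, that lie in $[0,b]$. This gives at most $2N$ cut points and $2N$ remaining intervals. Each interval other than $(b,\hat t]$ has length at most $b/N$ and mass at most $1/N$.

Keep the atoms at the cut points. On each interval, replace $\mu$ by at most four atoms that preserve the integrals of $1$, $t'$, $J(t')$, and, except on the last interval, $\kappa(t',t')$. This is possible by Richter's form of Carathéodory's theorem [17], according to which the integrals of $j$ functions can be matched with $j$ atoms. The mean and $J(\mu)$ are unchanged.

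Fix $t\le b$. The kernel $\kappa(t,t')$ in (15) equals $\kappa(t',t')$ for $t'\le t$ and is affine in $t'$ for $t'\ge t$. Only the interval containing $t$ can thus change $V_\mu(t)$. On that interval $0\le\kappa(t',t')-\kappa(t,t')\le b^2\max\beta/(2N^2)$, which proves the claim. ∎

By Lemma 3 and (18), the ternary source has $\Lambda(R)=\epsilon$, and this value is attained at $P_Y$. The upper bound in (6) follows for both sources from Lemma 3, (18), and (21).

## V. Converse

In this section we show that few letters do not suffice. Throughout, $\mu$ solves (14), and

$$S\triangleq\epsilon-V_\mu\ge0$$

is its slack on $[0,b]$. We write $\|\nu\|$ for the total mass of a measure $\nu$.

### A. Optimality conditions

**Lemma 4.** *Suppose that $\max V_{\mu^\circ}<\epsilon$ for some $\mu^\circ\in\mathcal M$. Then $J(\mu)=R$, and no $\tilde\mu\in\mathcal M$ with $V_{\tilde\mu}\le\epsilon$ has $J(\tilde\mu)<R$. Moreover, there are a finite measure $\nu$ on $[0,b]$ and a continuous function $T\ge0$ on $[0,\hat t]$ such that*

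$$J(\tilde\mu)-R+\int(V_{\tilde\mu}-\epsilon)\,d\nu=\int T\,d\tilde\mu\qquad\text{for all }\tilde\mu\in\mathcal M, \tag{22}$$

$$\int S\,d\nu=\int T\,d\mu=0. \tag{23}$$

*The function $T$ differs from $J(\cdot)-\int\kappa(t,\cdot)\,\nu(dt)$ by an affine function, which is constant if the mean is unconstrained.*

*Proof.* If $V_{\tilde\mu}\le\epsilon$ and $J(\tilde\mu)<R$, then mixing $\tilde\mu$ with a little of $\mu^\circ$ contradicts (14). Hence $\mu$ minimizes $J$ subject to $V\le\epsilon$, with minimum $R$.

This convex program has its constraint in the space of continuous functions on $[0,b]$, and $\mu^\circ$ is strictly feasible. The Lagrange multiplier theorem [18, Section 8.3] thus yields a measure $\nu$ for which the left-hand side of (22) is nonnegative on $\mathcal M$ and $\int S\,d\nu=0$. By (15), that side equals $\int T\,d\tilde\mu$, where $T$ is $J(\cdot)-\int\kappa(t,\cdot)\nu(dt)$ plus a constant. It vanishes at $\tilde\mu=\mu$.

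If the mean is unconstrained, then $T\ge0$. Otherwise $0<\bar t<\hat t$, because $\mathcal M$ is not a singleton, and the convex envelope of $T$ vanishes at $\bar t$. Subtracting its supporting line at $\bar t$ makes $T$ nonnegative without changing (22). ∎

Let $S_1=C_\mu-\phi$, let $S_2$ be the right derivative of $S_1$, and let $T_1=T'$ and $T_2(t)=w(t)-\nu((t,b])$. On $(0,b)$,

$$\begin{aligned}S'&=\beta S_1,& S_1'&=S_2,& dS_2&=d\mu-\phi''\,dt,\\ T'&=T_1,& T_1'&=\beta T_2,& dT_2&=d\nu+w'\,dt.\end{aligned} \tag{24}$$

Define

$$W\triangleq S_2T-S_1T_1+ST_2.$$

The product rule and (23) give

$$dW=T\,dS_2+S\,dT_2=-(\phi''T-w'S)\,dt. \tag{25}$$

Call a subinterval of $[0,b]$ *$K$-regular* if $\beta$, $\phi''$, and $-w'$ take values in $[1/K,K]$ on it. On such an interval $W$ is continuous and nonincreasing. In the next three lemmas, $c$ denotes constants that depend only on $K$. The first is an interpolation inequality of Landau–Kolmogorov type, proved in Appendix B.

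**Lemma 5.** *On $[t-h,t+h]$, let $f_0\ge0$ and $f_1$ be absolutely continuous, and let $f_2$ be right-continuous and of bounded variation. Assume that $f_0'=\beta_1f_1$ and $f_1'=\beta_2f_2$, where $\beta_1,\beta_2$ are continuous with values in $[1/K,K]$.*

1. *If $df_2\ge-K\,dt$ in the interior and $\int f_0\le h^4$, then $|f_j(t)|\le ch^{3-j}$ for $j=0,1,2$.*
2. *If $df_2\le-dt/K$ in the interior, then $\int f_0\ge h^4/c$.*

The main step is to show that slacks that are small must vanish identically. The argument is in the spirit of the energy methods for free boundary problems [19].

**Lemma 6.** *Assume the hypothesis of Lemma 4. Let $[t_-,t_+]$ be $K$-regular, and let $h^4=\int_{t_-}^{t_+}(S+T)\,dt$. Then $S=T=0$ on $[t_-+ch,\,t_+-ch]$. In the interior of that interval, $\mu$ has density $\phi''$ and $\nu$ has density $-w'$.*

*Proof.* We may assume that $h>0$ and that the interval in the conclusion is nonempty.

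By Lemma 5(2) applied to $T$, there is a $c'$ such that $\nu$ has mass in $(t_+-c'h,t_+)$. By (23), $S$ vanishes at some point there. At that point $S_1=0$ and $S_2\ge0$, so $W=S_2T\ge0$. Hence $W\ge0$ on $(t_-,t_+-c'h]$.

By Lemma 5(1) applied to $S$ and to $T$, there is a $c''$ such that, for subintervals of $[t_-,t_+]$,

$$\int_{t-\lambda}^{t+\lambda}(S+T)\le\lambda^4\quad\Longrightarrow\quad W(t)\le c''\lambda^4. \tag{26}$$

Fix an integer $N\ge16Kc''$. Suppose that $W(t)\le c''\lambda^4$ and $t+N\lambda\le t_+-c'h$. By (25) and the nonnegativity of $W$,

$$\int_t^{t+N\lambda}(S+T)\le KW(t)\le N(\lambda/2)^4.$$

One of the $N$ consecutive subintervals of length $\lambda$ therefore carries at most $(\lambda/2)^4$. Applying (26) at its midpoint and using monotonicity, we obtain $W(t+N\lambda)\le c''(\lambda/2)^4$.

By (26), this iteration can start at $t=t_-+h$ with $\lambda=h$. Its steps have total length $2Nh$. Thus $W=0$ on $[t_-+(2N+1)h,\,t_+-c'h]$, and (25) forces $S=T=0$ there. The densities follow from (24). ∎

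**Lemma 7.** *Suppose that the left-hand side of (22) is nonnegative on $\mathcal M$ for a measure $\nu$ that has density $-w'$ on a $K$-regular interval of length $\lambda$. Then*

$$\epsilon_k-\epsilon\ge\frac{\lambda^4}{c\,\|\nu\|\,(k+1)^3}.$$

*Proof.* Let $\tilde\mu\in\mathcal M$ have at most $k$ support points and satisfy $J(\tilde\mu)\le R$. Put $\tilde\epsilon=\max V_{\tilde\mu}$ and $\tilde S=\tilde\epsilon-V_{\tilde\mu}$. The support points cut the interval into at most $k+1$ pieces, of lengths $\lambda_i$. Then

$$(\tilde\epsilon-\epsilon)\|\nu\|\overset{(a)}\ge\int\tilde S\,d\nu\overset{(b)}\ge\frac1c\sum_i\lambda_i^4\overset{(c)}\ge\frac{\lambda^4}{c\,(k+1)^3},$$

where (a) follows from the hypothesis; (b) follows from Lemma 5(2), since $d\tilde S_2=-\phi''dt$ inside each piece; and (c) is Jensen's inequality. ∎

### B. Proof of Theorem 2

*Regularity.* Here $J(0)=J'(0)=0$ and $J''(t)=1/\big((\frac13+t)(\frac23-t)\big)$. At $t=\theta(\tau)$ we compute

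$$w=\frac{\omega}{\rho(\alpha-\delta)}=\frac1\rho\Big(1+\frac{(1+\rho)(1-\alpha)}{\alpha-\delta}\Big),\qquad 1+\phi'=\frac{\rho D(1-\alpha)}{\delta\omega}.$$

Since $\alpha'>0>\delta'$, we have $w'<0$. Also $w(0)=(4+3\rho)/\rho$. Next,

$$\frac{d}{d\tau}\,\frac{\delta\omega}{\rho(1-\alpha)}=\frac{\delta(1-\delta)}{\rho(1-\alpha)}\Big(\rho(2\alpha-1)-(1-2\delta)\Big).$$

This is negative by (8), so $\phi''>0$. Thus $[0,b]$ is $K$-regular for some $K$. From here on, constants depend only on $\rho$ and $D$.

On $[0,b]$ we have $0<1+\phi'<1$, and $\phi(b)=0$. Hence (10) defines a probability measure, and $C_{\mu^*}$ equals $\phi$ on $[0,b]$ and vanishes beyond $b$. In particular, $V_{\mu^*}=0$ and $J(\mu^*)=\int_0^bJ''\phi\,dt=R^*$.

*Part 1.* For any probability measure $\tilde\mu$ we have $J(\tilde\mu)=\int_0^{2/3} J''C_{\tilde\mu}\,dt$. Let $\tilde S=\epsilon-V_{\tilde\mu}$. On $[0,b]$ the integrand equals $J''\phi+w\tilde S'$, so integration by parts gives

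$$J(\tilde\mu)=R^*-w(0)\,\epsilon+\int_0^b|w'|\tilde S\,dt+w(b)\tilde S(b)+\int_b^{2/3}J''C_{\tilde\mu}\,dt. \tag{27}$$

For $\tilde\mu=\mu$ the last three terms are nonnegative, so $\epsilon\ge(R^*-R)/w(0)$. For $R\ge R^*$, the measure $\mu^*$ shows that $\epsilon=0$. At $R=R^*$, (27) forces $S=0$ on $[0,b]$, and hence $\mu=\mu^*$.

*Part 2: the density.* Let $R<R^*$. Mixing $\mu^*$ with the point mass at $0$ gives $\epsilon\le(1-R/R^*)\Lambda(0)$, so $\epsilon=\Theta(R^*-R)$. Lemma 4 applies with $\mu^\circ=\mu^*$. Using (22) with $\tilde\mu=\mu^*$ and (27) with $\tilde\mu=\mu$, we get

$$\int_0^b\phi''T\,dt\le R^*-R-\epsilon\|\nu\|,\qquad\int_0^b|w'|S\,dt\le w(0)\epsilon-(R^*-R).$$

Adding these yields

$$h^4\triangleq\int_0^b(S+T)\,dt\le K\epsilon\,\big(w(0)-\|\nu\|\big). \tag{28}$$

For $R$ close to $R^*$, Lemma 6 thus gives $S=T=0$ on $[ch,b-ch]$, which is a neighborhood of $b/2$.

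Let $\tilde\mu$ agree with $\mu$ on $[0,b/2]$ and with $\mu^*$ beyond. Because $C_\mu=C_{\mu^*}$ near $b/2$, this is a probability measure, and its slack equals $S$ on $[0,b/2]$ and zero on $[b/2,b]$. By Lemma 4, $J(\tilde\mu)\ge J(\mu)$, so (27) forces $S=0$ on $[b/2,b]$. Then $\mu=\mu^*$ beyond $b/2$, and $T=0$ on $[b/2,b]$ by (23).

Let $t_0$ be the least point such that $S=T=0$ on $[t_0,b]$. Then $0<t_0\le ch$. We have $S_2(t_0^-)=-\mu(\{t_0\})$, and a negative value would make $S$ negative just to the left of $t_0$. So $\mu(\{t_0\})=0$, and likewise $\nu(\{t_0\})=0$. Thus $\mu=\mu^*$ on $[t_0,2/3]$.

*Part 2: the orders of magnitude.* Since $T_2(t_0)=0$, we have $\|\nu\|\ge w(t_0)$. Then (28) gives $t_0^4\le c\,\epsilon\,t_0$. Integrating $dS_2\ge-K\,dt$ backward from $t_0$ gives, for $t\le t_0$,

$$S'(t)\ge-c\,(t_0-t)^2,\qquad S(t)\le c\,(t_0-t)^3.$$

Because $S(0)=\epsilon$, it follows that $t_0=\Theta(\epsilon^{1/3})$. The same bounds give $\epsilon-ct_0^2t\le S(t)\le ct_0^3$ on $[0,t_0]$, so $\int S=\Theta(\epsilon^{4/3})$. Substitution in (27) yields (11).

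*Part 2: the atoms.* By (25) and the definition of $t_0$, we have $W>0$ on $(0,t_0)$. At a common zero of $S$ and $T$ in $(0,t_0)$, their first derivatives would vanish, and so would $W$. Since also $S(0)>0$, the function $S$ is positive at every zero of $T$ in $[0,t_0)$. Near such a zero, $\nu$ vanishes and $T_2$ is strictly decreasing, so by Rolle's theorem $T$ has at most three zeros there. The zeros of $T$ therefore do not accumulate in $[0,t_0)$. By (23), $\mu$ is purely atomic on $[0,t_0)$, and its atoms can accumulate only at $t_0$.

Suppose that there are finitely many. Let $a$ be the largest, or $a=0$ if there is none. On $(a,t_0)$ we have $dS_2=-\phi''dt$. Integrating backward from $t_0$, where $S$, $S_1$, and $S_2(t_0^-)$ vanish, shows that $S>0$ on $[a,t_0)$. So $\nu$ vanishes there, and the same integration shows that $T>0$ and $T'<0$ on $[a,t_0)$. Then $a$ is not an atom, so $a=0$. This contradicts $T'(0)=0$, which follows from Lemma 4 and $J'(0)=0$.

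*Part 3.* By (18) and Section IV, it remains to apply Lemma 7. For $R<R^*$, use the interval $[t_0,b]$. For $R=R^*$, identity (27) verifies the hypothesis when $\nu$ has density $-w'$ on $[0,b]$ and an additional atom of mass $w(b)$ at $b$. ∎

*Proof of Corollary 1.* We use the following facts from [1, Section IV]. Let $Y^n$ be IID $Q_Y$, let $U_i=(X^{i-1},Y^{i-1},M)$, and generate $X_i$ from $(Y_i,U_i)$ by arbitrary kernels. Let $(X,Y,U)$ be $(X_i,Y_i,U_i)$ at a uniform index. Then $X^{i-1}\to(M,Y^{i-1})\to Y_i$ is a Markov chain, $\mathrm I(Y;U)\le R$, and $\frac1n\ln\mathrm E[G_n^\rho]$ is at least the objective in (2) minus $o(1)$, uniformly in the kernels.

Take $Q_Y=P_Y$. By the Markov chain, the posterior of $Y_i$ given $U_i$ is $P_{Y_i|M,Y^{i-1}}$, whatever the kernels. For any given $s$, we may thus choose each kernel as the maximizer in (13) for that posterior. By (17),

$$J(\mu_n)\le R,\qquad\max_{[0,b]}V_{\mu_n}\le\tfrac1n\ln\mathrm E[G_n^\rho]+o(1).$$

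Every weak limit point therefore solves (14), and the proof of Theorem 2 applies to it. ∎

### C. Proof of Theorem 1

We first solve the limiting problem (20) and then use Lemma 6 to show that its density persists.

*The limit.* We have $\phi_0''>0$, and

$$w_0(t)=\frac{J''(t)}{\beta_0(t)}=\frac{2(1-t)^\gamma}{\gamma m\,t}$$

has a negative derivative. Let

$$t_1=1-(\gamma/2)^{1+\rho},\qquad t_2=1-(2m+2)^{-1-\rho}.$$

Because $m\rho>1$, we have $t_1<t_2<b$. Moreover,

$$\phi_0'(t_1)=-1,\qquad\phi_0(t_2)=0,\qquad\phi_0'(t_2)=-\frac{m+1}{m(1+\rho)}.$$

Let $\mu_0$ have density $\phi_0''$ on $(t_1,t_2)$ and an atom of mass $-\phi_0'(t_2)$ at $t_2$. It is a probability measure, and its mean $t_1+\phi_0(t_1)$ equals $P_Y(0)$ by (5). Let $R_0=J(\mu_0)>0$.

The function $C_{\mu_0}$ follows the tangent to $\phi_0$ at $t_1$ on $[0,t_1]$, equals $\phi_0$ on $[t_1,t_2]$, and vanishes beyond $t_2$. So $V_{\mu_0}$ rises to a value $\epsilon_0>0$, stays there on $[t_1,t_2]$, and then falls.

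Let $\nu_0$ have density $-w_0'$ on $(t_1,t_2)$ and an atom of mass $w_0(t_2)$ at $t_2$. The function $J(\cdot)-\int\kappa(t,\cdot)\nu_0(dt)$ has second derivative $J''(t')-\beta_0(t')\nu_0((t',b])$, which is nonnegative and vanishes on $(t_1,t_2)$. This function thus lies above an affine function with which it agrees on the support of $\mu_0$. For the limiting data and every $\tilde\mu$ of mean $\bar t$, it follows that

$$J(\tilde\mu)-R_0+\int(V_{\tilde\mu}-\epsilon_0)\,d\nu_0\ge-O\big(|\bar t-P_Y(0)|\big). \tag{29}$$

*Persistence.* Let $(D,\bar t,R)\to(0,P_Y(0),R_0)$, and let $\mu$ be any solution of (14) for these parameters. The functionals $J(\tilde\mu)$ and $V_{\tilde\mu}$ converge to their limits uniformly in $\tilde\mu$.

Let $\mu_1$ be $\mu_0$ translated to have mean $\bar t$. Then $J(\mu_1)=R_0+o(1)$ and $\max V_{\mu_1}=\epsilon_0+o(1)$. Mixing $\mu_1$ with an $o(1)$ fraction of the point mass at $\bar t$ makes it feasible, so $\epsilon\le\epsilon_0+o(1)$. On the other hand, (29) with $\tilde\mu=\mu$ gives

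$$\int S\,d\nu_0\le(\epsilon-\epsilon_0)\|\nu_0\|+o(1).$$

Hence $\epsilon\to\epsilon_0$ and $\int S\,d\nu_0\to0$.

Let $\mu^\circ$ be the measure on $\{0,1\}$ with mean $\bar t$. In the limit, $C_{\mu^\circ}>C_{\mu_0}$ on $(0,1)$, so $\max V_{\mu^\circ}<\epsilon_0$. Eventually, therefore, $\max V_{\mu^\circ}\le\epsilon-a$ for a fixed $a>0$, and Lemma 4 applies. Taking $\tilde\mu=\mu^\circ$ in (22) gives $\|\nu\|\le(\ln2)/a$. Taking $\tilde\mu=\mu_1$ then gives $\int T\,d\mu_1\to0$.

Fix $t_1<t_-<t_+<t_2$. Eventually $[t_-,t_+]$ is $K$-regular for a fixed $K$, and we have shown that $\int_{t_-}^{t_+}(S+T)\to0$. By Lemma 6, $\mu$ and $\nu$ then have densities $\phi''$ and $-w'$ on its middle third. By Lemma 7,

$$\epsilon_k-\epsilon\ge\frac1{c\,k^3}. \tag{30}$$

These conclusions hold, with one constant $c$, for all $(D,\bar t,R)$ with $D>0$ in a neighborhood of $(0,P_Y(0),R_0)$.

*The outer supremum.* By (21) and Lemma 3, the infimum in (2) equals

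$$a_D+a'_DQ_Y(1)+\zeta\epsilon-\mathrm D(Q_Y\|P_Y),$$

and the restriction to $k$ letters replaces $\epsilon$ by $\epsilon_k$. The two middle terms are $O(\zeta)$, uniformly in $Q_Y$ and $R$. For small $D$, the outer supremum can thus be restricted to those $Q_Y$ for which $\bar t$ lies in the above neighborhood. There, (30) gives $\Lambda_k(R)\ge\Lambda(R)+\zeta/(ck^3)$. The upper bound was proved in Section IV. ∎

## Appendix A

We prove Lemma 2 by an argument of the equal-variable type [20]. As $r$ varies, $v=v_{s,r}$ ranges over the triangle

$$\{v:\ v_1+v_2+v_3=2+e^{-s},\ v_x\le1\text{ for all }x\}.$$

For $0\le\tau\le s$, the vector

$$\tilde v=\frac{2+e^{-s}}{2+e^{-\tau}}\,(e^{-\tau},1,1)$$

moves from the center of the triangle to a vertex. Write $\ell$ and $\tilde\ell$ for the functions (3) that correspond to $v$ and $\tilde v$. Then $\sum_yq^{(t)}(y)\tilde\ell(y)$ is the bracket in the definition of $\psi_s(2/3-t)$. It therefore suffices to find, for every $v$, a $\tau$ such that

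$$\sum_yq(y)\ell(y)\ge\sum_yq^{(t)}(y)\tilde\ell(y). \tag{31}$$

The case of constant $v$ is trivial. By the continuity of both sides of the inequality in Lemma 2, we may assume that $0<t<2/3$.

Let $f_x=v_x^{-\rho}$ and $F=\sum_xf_x$, so that $\ell(y)=\ln\frac{F-f_y}2$. Being strictly convex and symmetric in $v$, the sum $F$ is least only at the center and is greatest at the vertices. Hence for some $\tau\in(0,s]$ the numbers $\tilde f_x=\tilde v_x^{-\rho}$ also sum to $F$.

Moreover, $f_x\le\tilde f_1$ for all $x$. Indeed, if $z$ is the least entry of $v$, then convexity gives

$$F\ge z^{-\rho}+2\big((2+e^{-s}-z)/2\big)^{-\rho}.$$

The right-hand side is strictly decreasing for $z\le(2+e^{-s})/3$ and equals $F$ at $z=\tilde v_1$.

Since $\tilde\ell(1)<\tilde\ell(2)=\tilde\ell(3)$, there is a $\lambda>0$ with $q^{(t)}\propto e^{-\lambda\tilde\ell}$. Because $f^{-1/\rho}$ is strictly convex, we can choose $a_0,a_1,a_2$ so that

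$$\Phi(f)\triangleq(F-f)^{-\lambda}-a_0-a_1f-a_2f^{-1/\rho}$$

vanishes at $\tilde f_1$ and has a double zero at $\tilde f_2$. The ratio of the second derivatives of $(F-f)^{-\lambda}$ and $f^{-1/\rho}$ is strictly increasing. By Rolle's theorem, $\Phi''$ thus changes sign exactly once, from negative to positive, at a point of $(\tilde f_2,\tilde f_1)$.

Up to that point $\Phi$ is concave, and the double zero makes it nonpositive. From that point to $\tilde f_1$ it is convex and hence also nonpositive. So $\sum_x\Phi(f_x)\le0=\sum_x\Phi(\tilde f_x)$. The sums of $f_x$ and of $f_x^{-1/\rho}=v_x$ are the same for both vectors, so $\sum_ye^{-\lambda\ell(y)}\le\sum_ye^{-\lambda\tilde\ell(y)}$. Finally,

$$\lambda\sum_yq(y)\ell(y)\overset{(a)}\ge\mathrm H(q)-\ln\sum_ye^{-\lambda\ell(y)}\ge\mathrm H(q^{(t)})-\ln\sum_ye^{-\lambda\tilde\ell(y)}\overset{(b)}=\lambda\sum_yq^{(t)}(y)\tilde\ell(y),$$

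where (a) is Gibbs' inequality, and (b) follows from the choice of $\lambda$. This is (31). ∎

## Appendix B

We prove Lemma 5. Replacing $f_j(\cdot)$ by $h^{j-3}f_j(t+h\,\cdot)$, we may assume that $t=0$ and $h=1$. Let $A=\int_{-1}^1f_0$.

Every subinterval of length $1/18$ contains a point where $0\le f_0\le18A$. Applying this to the outer thirds of a subinterval of length $1/6$ and using the mean value theorem, we find in that subinterval a point where $|f_1|\le cA$. Apply this in turn to the outer thirds of a subinterval of length $1/2$. Since $f_1'=\beta_2f_2$, the interior of that subinterval contains a point where $f_2\le cA$ and a point where $f_2\ge-cA$.

For Part 1, we have $A\le1$. Choose a point of $(-1,-1/2)$ where $f_2\ge-c$ and a point of $(1/2,1)$ where $f_2\le c$. Since $df_2\ge-K\,dt$, it follows that $|f_2|\le c+2K$ on $[-1/2,1/2]$. Integrating from points of this interval at which $f_1$ and $f_0$ are bounded gives the bounds on $f_1(0)$ and $f_0(0)$.

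For Part 2, choose a point of $(-1,-1/2)$ where $f_2\le cA$ and a point of $(1/2,1)$ where $f_2\ge-cA$. Between them $f_2$ falls by at least $1/K$, so $2cA\ge1/K$. ∎
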